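# On the Power of Weight Inequalities in Branch-and-Cut Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study branch-and-cut proofs that branch on single variables and derive weight inequalities from arbitrary combinations of rows and earlier cuts, without introducing slack variables for the cuts. For 0/1 programs given by clauses, such proofs are polynomially equivalent to resolution. In particular, cutting planes with saturation is no stronger than resolution on formulas in conjunctive normal form. This was known for polynomially bounded coefficients.

For general mixed integer programs with $n$ integer variables we prove a lower bound of $2^{\Omega(k)}/n^2$ under a local condition. Roughly, any $k$ variables can be rounded while the others keep fractional parts in $[\gamma,1-\gamma]$ and the continuous variables change little. Here $\gamma>(3-\sqrt5)/2$ is fixed, and this threshold cannot be lowered. The bound is $2^{\Omega(n)}$ for Jeroslow's knapsack equation, which one Gomory cut refutes.

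We also show that weight inequalities can be exponentially stronger than coefficient reduction, and that slack variables for the original rows can give a further exponential gain.

**Keywords:** weight inequalities, mixed integer programming, coefficient reduction, proof complexity.

## 1 Introduction

Many cutting planes for a mixed integer program

$$\max\ c^Tx+d^Ty:\quad Ax+By\le\alpha,\quad 0\le (x,y)\le u,\quad x\in\mathbb Z^n,\ y\in\mathbb R^q$$

are computed from one valid row and the bounds on the variables. Gomory cuts divide the row and round. Other cuts only subtract a residual capacity from the large coefficients. The simplest of these is coefficient reduction. It is generalized by the *weight inequalities*, which Weismantel [W97] introduced for 0/1 knapsack problems and Martin and Weismantel [MW97] extended to bounded integer and continuous variables.

In the experiments of [MW97], a single weight inequality shortened one run dramatically, whereas most test problems were hardly affected. We ask what these inequalities can achieve at best, when rows may be aggregated freely, cuts may be derived from cuts, and every choice is made optimally.

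The closest earlier work comes from pseudo-Boolean solving, where coefficient reduction is called *saturation* and rounding is called *division*. Vinyals et al. [VEGGN18] proved that, on clauses, resolution simulates cutting planes with saturation if the coefficients are polynomially bounded. Gocht, Nordström and Yehudayoff [GNY19] proved that division can be exponentially stronger than saturation if every linear combination must cancel a variable. To our knowledge, the power of saturation without these restrictions has remained open.

For knapsack problems, exponential lower bounds are known for branch-and-bound [J74, C80], also after certain lifted cover inequalities of the original row are added [GNS99, HT05]. They do not allow cuts to be derived from cuts. The branch-and-cut bound for Jeroslow's example in [BCDJ22] assumes sparsity and is polynomial. Exponential bounds for unrestricted sequences of split cuts [D10] and Lovász–Schrijver cuts [S26] concern special formulas that are hard for Gomory cuts as well.

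This paper is organized around three results. After fixing the proof system in Section 2, we show in Section 3 that on clauses it is polynomially equivalent to resolution (Theorem 1). This removes the coefficient restriction from [VEGGN18] and extends that result to all weight inequalities. Section 4 gives a lower bound for general mixed integer programs whose relaxations are *flexible* (Theorem 2), and applies it to knapsack equations and market split problems. Section 5 shows that weight inequalities can be exponentially stronger than coefficient reduction (Theorem 3), and that continuous variables can give a second exponential gain.

Throughout, branching is on single variables, and the slack of a cut is never introduced as a new variable.

## 2 The Family of Weight Cuts

Let $P$ be the linear relaxation of the program above, where $n\ge1$ and the bounds on $x$ are integral. A *literal* is the affine function that measures the distance of a variable from one of its bounds, such as $x_i$, $u_i-x_i$ or $y_i$. Literals are nonnegative within the bounds.

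**Definition 2.1.** *Let $J$ index a set of integer variables, let $\ell_i$ be a literal of $x_i$, and let $a_i>r>0$ for $i\in J$. Let $s$ be a nonnegative combination of literals of the remaining variables, with at most one literal per variable. If*

$$\sum_{i\in J}a_i\ell_i\le r+s \tag{2.1}$$

*is valid for a polytope $P'\subseteq P$, we call*

$$\sum_{i\in J}(a_i-r)\,\ell_i\le s \tag{2.2}$$

*a* weight cut *for $P'$, and (2.1) its* row. *If $|J|=1$, the cut is a* coefficient reduction.

These are the inequalities of [MW97], applied to an arbitrary valid row. Indeed, complement variables so that the row reads $\sum a_ix_i+\sum b_iy_i\le\alpha$ with $a,b\ge0$. For sets $T$ and $S$ of integer and continuous variables with residual capacity $r=r(T,S)>0$, put

$$s=\sum_{i\in T}a_i(u_i-x_i)+\sum_{i\in S}b_i(u_i-y_i),\qquad J=\{i\notin T: a_i>r\}.$$

Then the row implies (2.1), and (2.2) is the weight inequality with respect to $T,S$. We allow real coefficients of any size.

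**Proposition 2.1.** *A point within the bounds that satisfies (2.1) and violates (2.2) has $0<\sum_{i\in J}\ell_i<1$. In particular, a weight cut removes no mixed integer point of $P'$.*

*Proof.* Let $\sigma=\sum_{i\in J}\ell_i$. If $\sigma=0$, then (2.2) reads $0\le s$. If $\sigma\ge1$, its left-hand side is $\sum_{i\in J}a_i\ell_i-r\sigma\le s$. □

**Example 2.1.** Let $\sum_\ell w_\ell\,\ell\ge W$ be valid, where $w\ge0$, $W>0$, and the literals belong to distinct 0/1 variables. If $w_{\ell'}>W$, we may replace $w_{\ell'}$ by $W$. This is the coefficient reduction with literal $1-\ell'$, $a=w_{\ell'}$ and $r=w_{\ell'}-W$.

The saturation rule replaces every $w_\ell$ by $\min\{w_\ell,W\}$, so it amounts to at most $n$ coefficient reductions. Replacing some literals by their upper bound $1$ before saturating gives the knapsack cover inequalities, which imply the cover inequalities.

**Definition 2.2.** *A* weight proof *for $P$ is a finite rooted tree with a polytope $P_v$ at each node $v$. The root carries $P$, and every leaf carries the empty set. An inner node $v$ has either*

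- *one child, obtained by adding a weight cut for $P_v$, or*
- *two children, obtained by adding $x_i\le\tau$ and $x_i\ge\tau+1$, respectively, for an integer $0\le\tau<u_i$.*

*Literals at $v$ may refer to the original bounds or to bounds imposed by branching above $v$. The* size *of the proof is its number of nodes.*

A weight proof certifies that $P$ has no mixed integer point. A branch-and-cut tree showing that the optimum is smaller than $z$ becomes a weight proof when $c^Tx+d^Ty\ge z$ is added to $P$.

In a 0/1 program, the literal of a bound imposed by branching vanishes on $P_v$ and can be omitted. There we use only the literals $x_i$ and $1-x_i$.

Slack variables of the original rows can be included among the continuous variables of $P$. Section 5 shows that this can make a large difference.

## 3 Weight Cuts for Programs Given by Clauses

In this section all variables are binary. A *clause* $C$ is a set of literals without a complementary pair $\ell,1-\ell$. For a set $\mathcal F$ of clauses we put

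$$g_C:=\sum_{\ell\in C}\ell-1,\qquad P(\mathcal F):=\{x\in[0,1]^n:\ g_C(x)\ge0\text{ for all }C\in\mathcal F\}.$$

If $C\cup C'$ contains exactly one complementary pair, a *resolution step* deletes this pair from $C\cup C'$. The result is the *resolvent* of $C$ and $C'$. A *refutation* derives the empty clause.

**Theorem 1.** *Let $\mathcal F$ be an unsatisfiable set of clauses in $n$ variables. Let $R$ be the least number of steps in a resolution refutation of $\mathcal F$, and let $L$ be the least size of a weight proof for $P(\mathcal F)$. Then*

$$R/n^2\ \le\ L\ \le\ nR+1 .$$

*The upper bound needs only coefficient reductions and no branching.*

The proof rests on two lemmas. The first traces a valid row back to clauses whose signs agree with those of the row. Reading cancellation as resolution is a known idea, see [Ho88, VEGGN18]. What we add is a way to do this in a number of steps that is independent of the multipliers.

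**Lemma 3.1.** *Let $\Lambda$ contain exactly one literal of each variable. Suppose that $h=\sum_{\ell\in\Lambda}w_\ell\,\ell-W$, with $w\ge0$, is nonnegative on $P(\mathcal F)$. Then at most $n^2$ resolution steps yield a set $\mathcal G$ of original or derived clauses, each contained in $\Lambda$, such that $h$ is nonnegative on $P(\mathcal G)$.*

*Proof.* Call a weighting $\mu\ge0$ of clauses a *certificate* if

$$\sum_C\mu_C\,g_C\le h\quad\text{on }[0,1]^n. \tag{3.1}$$

By Farkas' lemma there is a certificate supported on $\mathcal F$. (If $P(\mathcal F)$ is empty, some nonnegative combination of the $g_C$ is at most $-1$ on the cube, and we take a large multiple.) Affine functions form a space of dimension $n+1$. By Carathéodory's theorem we may therefore assume that the support has at most $n+1$ clauses.

We treat each $\ell\in\Lambda$ in turn and remove $1-\ell$ from the support. As long as the support contains clauses $C\ni\ell$ and $C'\ni1-\ell$, subtract $t=\min\{\mu_C,\mu_{C'}\}$ from both weights, and proceed as follows.

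- If $C\cup C'$ contains a second complementary pair, do nothing more. In this case $g_C+g_{C'}\ge0$ on the cube.
- Otherwise derive the resolvent $C''$ and add $t$ to its weight. In this case $g_C+g_{C'}\ge g_{C''}$ on the cube.

In both cases (3.1) is preserved and the size of the support does not grow. The number of support clauses containing $\ell$ or $1-\ell$ decreases, so there are at most $n$ repetitions.

If $1-\ell$ still occurs afterwards, then $\ell$ does not. We then delete all clauses containing $1-\ell$ from the support. The deleted terms are nonnegative on the face $\ell=0$, so (3.1) still holds on that face. The remaining sum does not depend on $\ell$, and $h$ is nondecreasing in $\ell$. Hence (3.1) holds on the whole cube.

A resolvent contains only literals of its parents, so a removed literal never returns. The final support is the required set $\mathcal G$. □

The second lemma says that a weight cut adds nothing to such a set of clauses.

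**Lemma 3.2.** *Consider a row (2.1). Let $\Lambda$ contain exactly one literal of each variable, including $1-\ell_i$ for $i\in J$ and all literals of $s$. Let every clause of $\mathcal G$ be contained in $\Lambda$. If (2.1) is valid for $P(\mathcal G)$, then so is (2.2).*

*Proof.* Let $x\in P(\mathcal G)$ and $\sigma=\sum_{i\in J}\ell_i(x)$. By Proposition 2.1 we may assume that $0<\sigma<1$. Define $x'\in[0,1]^n$ by

$$\ell_i(x')=\frac{\ell_i(x)}{\sigma}\quad(i\in J),\qquad \ell(x')=\min\Big\{1,\frac{\ell(x)}{\sigma}\Big\}$$

for the literals $\ell\in\Lambda$ of variables outside $J$. We check that $x'$ satisfies each $C\in\mathcal G$.

- If $C$ contains at least two of the literals $1-\ell_i$, $i\in J$, then two of them already sum to at least $1$, because $\sum_{i\in J}\ell_i(x')=1$.
- If $C$ contains exactly one, say $1-\ell_i$, its other literals sum to at least $\ell_i(x)$ at $x$. At $x'$ they therefore sum to at least $\min\{1,\ell_i(x)/\sigma\}=\ell_i(x')$.
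- If $C$ contains none, no literal of $C$ has decreased.

Thus (2.1) holds at $x'$. Multiplying it by $\sigma$ and using $\sigma s(x')\le s(x)$ gives $\sum_{i\in J}a_i\ell_i(x)\le r\sigma+s(x)$. This is (2.2). □

*Proof of Theorem 1.* Fix a weight proof and let $L_v$ be the size of its subtree at $v$. We show, by induction from the leaves, that every clause set $\mathcal F'$ with $P(\mathcal F')\subseteq P_v$ has a refutation with at most $n^2L_v$ steps.

Let $v$ be a leaf. Apply Lemma 3.1 with $h=-1$ and any $\Lambda$. Then $P(\mathcal G)$ is empty. The point at which all literals of $\Lambda$ equal $1$ satisfies every nonempty clause of $\mathcal G$. So $\mathcal G$ contains the empty clause.

Let $v$ add a weight cut. Apply Lemma 3.1 to $h=r+s-\sum_{i\in J}a_i\ell_i$, with $\Lambda$ as in Lemma 3.2. By Lemma 3.2, $P(\mathcal F'\cup\mathcal G)$ lies in the polytope of the child, and induction applies.

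Let $v$ branch on $x_i$. Induction in the first child refutes $\mathcal F'\cup\{\{1-x_i\}\}$. Restrict this refutation to $x_i=0$, and then restore the literal $x_i$ in the original clauses and their descendants. With no additional steps, this derives $\{x_i\}$ or the empty clause from $\mathcal F'$. In the former case we finish by induction in the second child. This proves $R\le n^2L$.

Conversely, the sum of the inequalities of two resolvable clauses has right-hand side $1$ and coefficients $1$ or $2$ on the literals of the resolvent. At most $n$ coefficient reductions turn it into the inequality of the resolvent. Hence $L\le nR+1$. □

**Corollary 3.1.**

*(a) If $\mathcal F$ has a refutation with $l$ lines in cutting planes with saturation, with arbitrary linear combinations and coefficients, then it has a resolution refutation with $O(n^3l)$ steps.*

*(b) For any $\mathcal F$, satisfiable or not, any $l$ successive weight cuts for $P(\mathcal F)$ are valid for $P(\mathcal F')$, where $\mathcal F'$ arises from $\mathcal F$ by at most $n^2l$ resolution steps.*

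*Proof.* Part (a) follows from Example 2.1 and Theorem 1. For (b), apply the two lemmas once for each cut. □

For set covering and for the edge formulation of the stable set problem there are no resolvents. By (b), no aggregation of the rows of these formulations yields a weight inequality that cuts off a point.

Theorem 1 also transfers lower bounds for resolution to weight proofs. Examples are the exponential bounds for the pigeonhole principle [H85], for parity formulas on expanders [U87] and for sparse random formulas [CS88]. The pigeonhole principle has short proofs with Gomory–Chvátal cuts [CCT87]. So saturation needs exponential length to simulate division, whatever multipliers are used.

## 4 A Lower Bound for General Mixed Integer Programs

We now allow arbitrary rows, general bounds and continuous variables. A *partial assignment* $\rho$ gives values to a subset $D(\rho)$ of an index set $I$. The other indices of $I$ are *free*.

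**Definition 4.1.** *Let $0<\gamma\le\frac12$. We call $P$* $(k,\gamma)$-flexible *if there are a set $I\subseteq\{1,\dots,n\}$, a vector $t\in\mathbb Z^n$ and a point $z^\rho\in P$ for every partial 0/1 assignment $\rho$ on $I$ with $|D(\rho)|\le k$, such that*

1. *at $z^\rho$, the difference $x_i-t_i$ equals $0$ for $i\notin I$, equals $\rho_i$ for $i\in D(\rho)$, and lies in $[\gamma,1-\gamma]$ for free $i$;*
2. *every literal $\ell$ of a continuous variable satisfies $\gamma\,\ell(z^\rho)\le(1-\gamma)\,\ell(z^{\rho'})$ for all $\rho,\rho'$.*

The second condition holds for every continuous variable that is constant on the points $z^\rho$. This includes the slack variables of rows that are tight at all of these points.

**Theorem 2.** *For every $\gamma$ with $\frac{3-\sqrt5}{2}<\gamma\le\frac12$ there is a constant $c(\gamma)>0$ such that every weight proof for a $(k,\gamma)$-flexible polytope with $n$ integer variables has size at least $2^{c(\gamma)k}/n^2$.*

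We replace each cut by a weaker condition on integer vectors and show that it excludes very few of them. This accounting follows Razborov's method of approximations [R85]. To pass from a large set of integer vectors to a fractional point, we use the density argument of [GLMWZ16] in the following form.

Let $\Gamma$ be a finite alphabet with $|\Gamma|\ge2$, and fix $k$ and $\delta>0$. A nonempty set $X\subseteq\Gamma^I$ is *regular with assignment $\rho$* if

- $|D(\rho)|\le k$ and all members of $X$ agree with $\rho$, and
- for any $e\le3$ free indices, each assignment to them occurs in a fraction of $X$ between $|\Gamma|^{-e}/(1+\delta)$ and $(1+\delta)|\Gamma|^{-e}$.

We write $\mathbb E_X$ for the average over $X$.

**Lemma 4.1.** *There is $\varepsilon>0$, depending only on $|\Gamma|$ and $\delta$, such that every $Y\subseteq\Gamma^I$ with $|Y|\ge(1+\varepsilon)^{-k}|\Gamma^I|$ has a regular subset.*

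*Proof.* Let $Y_\rho$ be the set of members of $Y$ that agree with $\rho$. Among all partial assignments choose one that maximizes

$$|Y_\rho|\,\big(|\Gamma|/(1+\varepsilon)\big)^{|D(\rho)|}.$$

The maximum is at least $|Y|$ and at most $|\Gamma^I|(1+\varepsilon)^{-|D(\rho)|}$. Hence $|D(\rho)|\le k$.

By maximality, an assignment to $e\le3$ free indices occurs in at most a fraction $(1+\varepsilon)^3|\Gamma|^{-e}$ of $Y_\rho$. These fractions sum to $1$, so each is at least $|\Gamma|^{-e}-((1+\varepsilon)^3-1)$. For small enough $\varepsilon$, the set $Y_\rho$ is regular. □

*Proof of Theorem 2.* The assumption on $\gamma$ gives $(1-\gamma)^2<\gamma$ and $\gamma>\frac13$. Choose $\delta>0$ with

$$(1-\gamma)^2(1+\delta)^3\le\gamma. \tag{4.1}$$

Take $\varepsilon$ from Lemma 4.1 for $\Gamma=\{0,1\}$, and put

$$\lambda:=2(1-\gamma)(1+\delta),\qquad \eta:=(1+\varepsilon)^{-k},\qquad\Omega:=\{0,1\}^I .$$

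Each $\xi\in\Omega$, extended by zeros, gives an integer vector $x(\xi)=t+\xi$ within the original bounds. We attach to each literal $\ell$ a function $\hat\ell$ on $\Omega$. For a literal of an integer variable, $\hat\ell(\xi):=\ell(x(\xi))$. For a literal of a continuous variable, $\hat\ell$ is the constant $\min_\rho\ell(z^\rho)/(2\gamma)$. For a combination $s$ of literals, $\hat s$ denotes the same combination of the $\hat\ell$.

Fix a weight proof. Consider one of its cuts (2.2) and a set $J'\subseteq J$ of one or two elements. We call $\xi$ *$J'$-bad* for this cut if

$$\hat\ell_i(\xi)\ge1\ \text{ for all }i\in J'\qquad\text{and}\qquad\lambda\,\hat s(\xi)<\sum_{i\in J'}(a_i-r). \tag{4.2}$$

Define sets $G_v\subseteq\Omega$ from the root downwards. The root receives $\Omega$. A branching node distributes $G_v$ between its children according to $x(\xi)$. A cut node passes on those members of $G_v$ that are not $J'$-bad for any $J'$. We prove three claims.

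1. If $X\subseteq G_v$ is regular with assignment $\rho$, then each $x_i(z^\rho)$ lies between the minimum and the maximum of $x_i(\xi)$ on $X$. Moreover, $s(z^\rho)\le\lambda\,\mathbb E_X\hat s$ for every nonnegative combination $s$ of literals at $v$.
2. If $X\subseteq G_v$ is regular with assignment $\rho$, then $z^\rho\in P_v$.
3. A cut node discards at most $n^2\eta|\Omega|$ points, and a leaf receives at most $\eta|\Omega|$ points.

*Claim 1.* Write $z=z^\rho$. The first assertion holds because a free coordinate takes both values on $X$, and every other integer variable has the same value at $z$ as on $X$.

Let $\ell$ be a literal at $v$. If it belongs to a free index $i$, then $\hat\ell$ equals $b+\xi_i$ or $b+1-\xi_i$ for an integer $b$. Here $b\ge0$, because $\hat\ell\ge0$ on $G_v$. In this case put $\bar\ell:=b+\frac12$. Otherwise $\hat\ell$ is constant on $X$, and we let $\bar\ell$ be this constant. By Definition 4.1 and regularity,

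$$2\gamma\,\bar\ell\le\ell(z)\le2(1-\gamma)\,\bar\ell,\qquad \bar\ell\le(1+\delta)\,\mathbb E_X\hat\ell . \tag{4.3}$$

Hence $\ell(z)\le\lambda\,\mathbb E_X\hat\ell$, and the claim follows by linearity.

*Claim 2.* We use induction from the root, where the claim holds by flexibility. A branching inequality that holds on $X$ also holds at $z=z^\rho$, by Claim 1.

Now let $v$ arise from its parent by a cut (2.2). By induction $z$ lies in the polytope of the parent, so it satisfies the row (2.1). By Proposition 2.1 we may assume that $0<\sum_{i\in J}\ell_i(z)<1$. Put $J'=\{i\in J:\ell_i(z)>0\}$. Each $i\in J'$ is free, with $\hat\ell_i\in\{\xi_i,1-\xi_i\}$ and $\ell_i(z)\in[\gamma,1-\gamma]$. Since $\gamma>\frac13$, the set $J'$ has one or two elements.

Let $X'$ be the set of $\xi\in X$ with $\hat\ell_i(\xi)=1$ for all $i\in J'$. By regularity it is nonempty. No literal $\ell$ of $s$ belongs to a variable of $J'$. Regularity and (4.3) therefore give

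$$\mathbb E_{X'}\hat\ell\le(1+\delta)^2\,\bar\ell\le\frac{(1+\delta)^2}{2\gamma}\,\ell(z).$$

No member of $X'$ is $J'$-bad. Using (4.1), we obtain

$$\begin{aligned}\sum_{i\in J}(a_i-r)\ell_i(z)&\le(1-\gamma)\sum_{i\in J'}(a_i-r)\ \le\ (1-\gamma)\,\lambda\,\mathbb E_{X'}\hat s\\ &\le\frac{(1-\gamma)^2(1+\delta)^3}{\gamma}\,s(z)\ \le\ s(z).\end{aligned}$$

So $z$ satisfies the cut.

*Claim 3.* Let $v$ be a cut node. Suppose that, for some $J'$, at least $\eta|\Omega|$ members of $G_v$ are $J'$-bad. By Lemma 4.1 they contain a regular set $X$, whose point $z$ lies in $P_v$ by Claim 2. Claim 1 and (4.2) give $\ell_i(z)\ge1$ for $i\in J'$, and

$$s(z)\le\lambda\,\mathbb E_X\hat s<\sum_{i\in J'}(a_i-r)\le\sum_{i\in J}a_i\ell_i(z)-r .$$

This contradicts the validity of the row. There are at most $n^2$ sets $J'$, which proves the first assertion. At a leaf $P_v$ is empty, so $G_v$ has no regular subset by Claim 2. Lemma 4.1 gives the second assertion.

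Every point of $\Omega$ is discarded at a cut node or reaches a leaf. By Claim 3 the proof has at least $1/(n^2\eta)$ nodes. The theorem follows with $c(\gamma)=\log_2(1+\varepsilon)$. □

The threshold in Theorem 2 cannot be lowered.

**Proposition 4.1.** *Fix $0<\gamma<\frac{3-\sqrt5}{2}$. For every $k\ge1$ there is a $(k,\gamma)$-flexible 0/1 program with $O(k^2)$ variables that has a weight proof of size $O(k)$.*

*Proof.* Choose a rational $\beta$ with $\gamma<\beta<\frac{3-\sqrt5}{2}$, so that $(1-\beta)^2>\beta$. Put $p=\lceil k/(\beta-\gamma)\rceil$ and $M=\lceil1/\gamma\rceil$. Take binary variables $v_j$ and $w_{ji}$ for $1\le i,j\le p$, abbreviate $\bar w_j=\frac1p\sum_iw_{ji}$, and impose

$$\frac1p\sum_jv_j\ge1-\beta,\qquad\frac1p\sum_j\bar w_j\le\beta,\qquad\bar w_j+M(1-v_j)\ge1-\beta\quad(1\le j\le p).$$

Suppose that at most $k$ variables are fixed. Set each free $v_j$ to $1-\gamma$. Set each free $w_{ji}$ to $1-\gamma$ if $v_j=1$, and to $\gamma$ otherwise. The first average is then at least $1-\gamma-k/p$, and the second is at most $\gamma+k/p$. If $v_j=1$, then $\bar w_j\ge1-\gamma-k/p$. Otherwise $M(1-v_j)\ge1$. So all rows hold, and the program is flexible.

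One coefficient reduction for each $j$ gives $\bar w_j\ge(1-\beta)v_j$. Averaging these cuts yields $\beta\ge(1-\beta)^2$, so the relaxation is then empty. □

Our first application is to the knapsack model of [MW97].

**Corollary 4.1.** *Let $P$ be given by the bounds and one equation $\sum a_ix_i+\sum b_iy_i=\alpha$, where $a_i>0$ and $u_i\ge1$ for all integer variables. With sums taken over the integer variables, put*

$$K:=\min\Big\{\alpha,\ \ \sum a_iu_i-\alpha,\ \ \tfrac12\sum a_i\Big\}\Big/\max_ia_i .$$

*If $K\ge11$, every weight proof for $P$ has size at least $2^{c_0K}/n^2$, where $c_0>0$ is an absolute constant.*

*Proof.* We set $y=0$ throughout and scale so that $\max_ia_i=1$. Complementing the integer variables if necessary, we may assume that $\alpha\le\frac12\sum a_iu_i$. We first find $I$ and $t$ with

$$\sum_{i\in I}a_i\ge2K,\qquad\Big|\alpha-a^Tt-\tfrac12\sum_{i\in I}a_i\Big|\le\tfrac12 .$$

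If $\alpha\le\frac12\sum a_i$, take $t=0$ and a minimal set $I$ of weight at least $2\alpha$. Otherwise take $I=\{1,\dots,n\}$. Then $0<\alpha-\frac12\sum a_i\le\sum a_i(u_i-1)$, and we find $t$ by raising its entries one unit at a time within $0\le t_i\le u_i-1$.

Let $k=\lceil K/6\rceil$, so that $6k+5\le2K$. Given $\rho$, set $x_i=t_i+\frac12+\theta$ for all free $i$, and choose $\theta$ to satisfy the equation. Then

$$|\theta|\le\frac{k+1}{2(2K-k)}\le\frac1{10}.$$

Thus $P$ is $(k,\frac25)$-flexible, and Theorem 2 applies. □

For Jeroslow's equation $2\sum_{i=1}^nx_i=n$, with $n$ odd and $x$ binary, we have $K=n/2$. So weight proofs have size $2^{\Omega(n)}$, although one Gomory–Chvátal cut makes the relaxation empty.

The same bound holds for every 0/1 knapsack equation whose weights are within a fixed ratio of each other and whose right-hand side is between one third and two thirds of their sum. For the corresponding problem $\max\{a^Tx:a^Tx\le\alpha\}$, this many nodes are needed to prove any upper bound below $\alpha$.

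Theorem 2 does not depend on the number of rows. We illustrate this with the market split problems of [CD99], in the range where the number of rows is a small multiple of $n$.

**Corollary 4.2.** *There is an absolute constant $\kappa>0$ with the following property. Let $M\ge2$ and $1\le m\le\kappa n$, let $A$ be uniformly random in $\{0,\dots,M-1\}^{m\times n}$, and put $b=\lfloor\frac12A\mathbf 1\rfloor$. With probability $1-e^{-\Omega(n)}$, every weight proof for $\{x\in[0,1]^n:Ax=b\}$ has size $2^{\Omega(n)}$.*

*Proof.* We show $(k,\frac25)$-flexibility with $k=\Omega(n)$, $t=0$ and $I=\{1,\dots,n\}$. Each entry of $b-\frac12A\mathbf 1$ has absolute value at most $\frac12$. By Farkas' lemma it therefore suffices that, for all $\mu\in\mathbb R^m$, $c=A^T\mu$ and $|D|\le k$,

$$\tfrac12\|\mu\|_1+\tfrac12\sum_{j\in D}|c_j|\le\tfrac1{10}\sum_{j\notin D}|c_j| . \tag{4.4}$$

The variables $g_{ij}=2A_{ij}/(M-1)-1$ are independent and symmetric, lie in $[-1,1]$, and have variance at least $\frac13$. For $v=(v_0,\dots,v_m)$ put $Z_j(v)=v_0+\sum_{i\ge1}v_ig_{ij}$.

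An $m\times n$ matrix with $m\le n$ and independent centered entries in $[-1,1]$ has operator norm $O(\sqrt n)$ with probability at least $1-2e^{-n}$ [V18, Theorem 4.4.5]. On this event $\|Z(v)\|_2\le C\sqrt n\,\|v\|_2$ for all $v$, with an absolute constant $C$.

For a fixed unit vector $v$ we have $\mathbb E Z_j^2\ge\frac13$ and $\mathbb E Z_j^4\le3$. The Paley–Zygmund inequality gives $\Pr(|Z_j|\ge\frac13)\ge\frac4{243}$. By Hoeffding's inequality, $\|Z(v)\|_1\ge n/200$ with probability $1-e^{-\Omega(n)}$.

The unit sphere has a $1/(400C)$-net with at most $(1+800C)^{m+1}$ points. For small $\kappa$, a union bound over this net and the operator norm bound show that, with probability $1-e^{-\Omega(n)}$,

$$\|Z(v)\|_1\ge n\|v\|_2/400\qquad\text{for all }v.$$

Now $c=Z(v)$ for $v_i=\mu_i(M-1)/2$ and $v_0=\sum_{i\ge1}v_i$. We have $\|\mu\|_1\le2\sqrt n\,\|v\|_2$ and $\sum_{j\in D}|c_j|\le C\sqrt{kn}\,\|v\|_2$. Hence (4.4) holds if $\sqrt n+\frac35C\sqrt{kn}\le n/4000$. For large $n$ this allows $k=\Omega(n)$. □

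Both corollaries remain true when slack variables are added to the equations, because these variables vanish at all points $z^\rho$.

## 5 Exponential Gains from Weight Inequalities

On clauses, Theorem 1 shows that general weight cuts are at most polynomially stronger than coefficient reductions. This changes when knapsack rows are present. Consider binary variables $x^j=(x^j_1,x^j_2,x^j_3)$, $1\le j\le p$, subject to

$$2x^j_1+2x^j_2+x^j_3\le2\quad(1\le j\le p),\qquad\sum_{j=1}^p(x^j_1+x^j_2+x^j_3)\ge p+1 . \tag{5.1}$$

**Theorem 3.** *The relaxation of (5.1) becomes empty after $p$ weight cuts. Every weight proof for (5.1) whose cuts are all coefficient reductions has size $2^{\Omega(p)}$.*

*Proof.* The row $2x^j_1+2x^j_2\le1+(1-x^j_3)$ has the weight cut $x^j_1+x^j_2+x^j_3\le1$. These $p$ cuts contradict the last row of (5.1).

For the lower bound let $p\ge103$, $k=\lfloor p/100\rfloor$, $\delta=0.01$ and $\lambda=1.1$. Take an alphabet $\Gamma$ of 100 letters. Each of the unit vectors $e^1,e^2,e^3$ is represented by 33 letters, and the last letter represents $0$. A word $\xi\in\Omega:=\Gamma^p$ defines a 0/1 vector $x(\xi)$, and we put $\hat\ell(\xi)=\ell(x(\xi))$.

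Given $\rho$ with $|D(\rho)|\le k$, let $z^\rho$ have the prescribed vector in each block of $D(\rho)$ and the vector $(0.34,0.34,0.34)$ in each free block. This point satisfies (5.1), since $1.02\cdot0.99\,p\ge p+1$. Define bad points by (4.2), and the sets $G_v$ as before. We verify the three claims from the proof of Theorem 2.

Let $X\subseteq G_v$ be regular and let $z$ be its point. A literal of a fixed block has the same value on $X$ as at $z$. A literal of a free block takes both values on $X$. Its average over $\Gamma$ is $0.33$ or $0.67$, and its value at $z$ is $0.34$ or $0.66$, respectively. Thus $\ell(z)\le1.1\,\mathbb E_X\hat\ell$ for all literals, which gives Claim 1. Likewise, if $X'$ arises from $X$ by prescribing the letter of one free block, then

$$\mathbb E_{X'}\hat\ell\le1.1\,\ell(z)\qquad\text{for every literal }\ell\text{ of another block.} \tag{5.2}$$

In Claim 2, only the step for a cut $(a-r)\ell\le s$ with $\ell$ in a free block $j$ needs a new argument. The letters and the point $z$ treat the three coordinates of this block alike, so we may assume that $\ell$ is a literal of $x^j_1$. No point of $X$ is bad, so $a-r\le1.1\,\hat s(\xi)$ whenever $\xi\in X$ and $\hat\ell(\xi)=1$.

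- Let $\ell=x^j_1$. Prescribe a letter for $e^1$ in block $j$. Each literal of $x^j_2$ and $x^j_3$ is then at most $1.6$ times its value at $z$. With (5.2) we get $(a-r)\ell(z)\le0.34\cdot1.1\cdot1.6\,s(z)\le s(z)$.
- Let $\ell=1-x^j_1$. Prescribe in turn a letter for $e^2$, for $e^3$ and for $0$, and average the three conditional means. Each literal of $x^j_2$ and $x^j_3$ then has average $\frac13$ or $\frac23$, which is at most $1.1$ times its value at $z$. With (5.2) we get $(a-r)\ell(z)\le0.66\cdot1.1^2\,s(z)\le s(z)$.

This proves Claim 2. Claim 3 and the final count use only Claims 1 and 2 and Lemma 4.1. The size is therefore at least $(1+\varepsilon)^k/(3p)^2$, with an absolute constant $\varepsilon>0$. □

By Example 2.1, the lower bound persists if cover and knapsack cover inequalities of arbitrary valid rows are allowed as well.

The step from [W97] to [MW97] admitted continuous variables. Together with Theorem 1, the next example shows that this also gives an exponential gain. The pigeonhole program has binary variables $x_{ih}$ for $1\le i\le p+1$ and $1\le h\le p$, and the clauses

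$$\sum_hx_{ih}\ge1\quad\text{for all }i,\qquad x_{ih}+x_{jh}\le1\quad\text{for all }h\text{ and }i<j. \tag{5.3}$$

**Proposition 5.1.** *Every weight proof for (5.3) has size $2^{\Omega(p)}$. If the slack variables $y_{ijh}=1-x_{ih}-x_{jh}\in[0,1]$ are added to the formulation, then $p(p-1)$ weight cuts make the relaxation empty.*

*Proof.* Resolution needs $2^{\Omega(p)}$ steps to refute (5.3) [H85], so the first statement follows from Theorem 1.

For the second statement we fix $h$ and, as in [CCT87], derive $\sum_{i\le j}x_{ih}\le1$ for $j=3,\dots,p+1$. Put $\ell=1-x_{jh}$ and $s=\sum_{i<j}y_{ijh}$. On the relaxation,

$$s=(j-1)\ell-\sum_{i<j}x_{ih}.$$

So the inequality for $j-1$ can be written as the row $(j-1)\ell\le1+s$. Its weight cut $(j-2)\ell\le s$ is the inequality for $j$. The final inequalities sum to $\sum_{i,h}x_{ih}\le p$, whereas (5.3) requires $\sum_{i,h}x_{ih}\ge p+1$. □

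Table 1 collects the three separations. Its lower bounds allow branching, and its upper bounds count cuts in proofs without branching.

| Program | Coefficient reductions | Weight cuts | Weight cuts with slacks of the original rows | Gomory–Chvátal cuts |
|---|---|---|---|---|
| (5.1) | $2^{\Omega(p)}$ | $\le p$ | $\le p$ | $\le p$ |
| (5.3) | $2^{\Omega(p)}$ | $2^{\Omega(p)}$ | $\le p(p-1)$ | $O(p^2)$ |
| $2\sum x_i=n$, $n$ odd | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ | $2^{\Omega(n)}$ | $1$ |

Table 1: Proof sizes for four families of cuts

The Gomory–Chvátal cuts for (5.1) arise by adding $x^j_3\le1$ to the $j$-th row, halving and rounding down. Those for (5.3) are given in [CCT87].
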